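# A Short Proof of the Convergence of Newton's Method for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ashraphijuo, Wang and Zhang complete a low-rank matrix by applying Newton's method to the quadratic equations given by its observed entries. Their main theorem specifies a ball of starting points from which the iteration converges. We prove this theorem from one comparison: the next iterate fits the linearized equations at least as well as the true solution does. The proof needs no perturbation theorem, no Taylor remainder, and no information on the rank of the Jacobian at the iterates. It removes one of the two conditions on the initial error, enlarges the radius by a factor of at least $4r\sqrt D$ for rank $r$ and $D$ unknowns, and gives quadratic convergence. It also yields a corrected form of the companion theorem on matrix sensing.**

***Index Terms*—Matrix completion, matrix sensing, Gauss–Newton method, least squares, convergence radius.**

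## I. Introduction

Low-rank matrix completion asks for a matrix of known rank that agrees with a given set of entries, a task that arises in imaging and in recommender systems. Approaches include nuclear norm minimization [2], alternating minimization [3], and Gauss–Newton iterations [4], [5]. For very small sample sizes, Ashraphijuo, Wang and Zhang [1] proposed solving for the factors of the matrix by Newton's method with a pseudoinverse. Their main result [1, Theorem 1] gives an explicit convergence radius.

The argument in [1] expands the equations with their Hessians, inverts a square subsystem, and controls the inverse by eigenvalue perturbation. Two of its steps need repair. Equation (9) there treats the linearized system as solved exactly, which generally fails when there are more samples than unknowns. Equations (19)–(20) there infer a lower bound on singular values from one on eigenvalues, which is not valid for general matrices.

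The simplest complete route known to us is the classical analysis of the Gauss–Newton method [6], in the form of [7, Corollary 19] or [8, Theorem 13]. Apart from the final induction, it has five steps:

1. Find a Lipschitz constant for the Jacobian.
2. Integrate to bound the linearization error.
3. Show that the Jacobian keeps full column rank near the solution.
4. Bound its pseudoinverse by a perturbation lemma.
5. Use the pseudoinverse as a left inverse to solve for the next error.

In this paper, we never solve for the next error. A bound on a matrix product and an exact expansion take the place of steps 1 and 2. Steps 3–5 are replaced by evaluating the least-squares objective at two points, the next iterate and the solution, and applying the triangle inequality.

Comparing a step with the solution is an established idea. It appears in the strong-uniqueness arguments of Cromme [9] and of Jittorntrum and Osborne [10], and in analyses of the prox-linear method [11], [12, Theorem 3.4], whose step has an additional quadratic penalty. The least-squares form of the step for matrix factors is also the starting point of Zilber and Nadler [4]. Our contribution is the resulting short proof of the theorem of [1]. We do not claim the larger radius as new, since it also follows from [7] once the bound (5) below is observed.

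Section II sets up the iteration and Section III contains the proof. Section IV treats matrix sensing, and Section V concludes.

## II. Matrix Completion

### A. Background

Let $\mathbf U\in\mathbb R^{n_1\times n_2}$ have rank $r\ge1$, and let $\Omega$ be the set of observed positions. For a matrix $\mathbf W$ of the same size, let $\mathcal P(\mathbf W)\in\mathbb R^{|\Omega|}$ list its entries in $\Omega$. The map $\mathcal P$ is linear and $\|\mathcal P(\mathbf W)\|\le\|\mathbf W\|_{\mathcal F}$, where $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_{\mathcal F}$ is the Frobenius norm. We write $\sigma_{\min}(\mathbf A)=\min_{\|\mathbf v\|=1}\|\mathbf A\mathbf v\|$.

### B. The Polynomial Equations

As in [1], we seek factors $\mathbf X\in\mathbb R^{n_1\times r}$ and $\mathbf Y\in\mathbb R^{r\times n_2}$, with $r$ chosen rows of $\mathbf X$ fixed to form $\mathbf I_r$. The other $D=r(n_1+n_2-r)$ entries form a vector $\mathbf z\in\mathbb R^D$, and the system to be solved is

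$$\mathbf p(\mathbf z):=\mathcal P(\mathbf X\mathbf Y-\mathbf U)=\mathbf 0. \tag{1}$$

Adding $\mathbf v\in\mathbb R^D$ to $\mathbf z$ changes the factors by matrices $\mathbf v_X$ and $\mathbf v_Y$, where $\mathbf v_X$ is zero in the fixed rows. Thus $\|\mathbf v_X\|_{\mathcal F}^2+\|\mathbf v_Y\|_{\mathcal F}^2=\|\mathbf v\|^2$.

### C. The Algorithm

With $\nabla\mathbf p$ denoting the Jacobian and $\dagger$ the pseudoinverse, the iteration of [1] is

$$\mathbf z_{n+1}=\mathbf z_n-\nabla\mathbf p(\mathbf z_n)^\dagger\,\mathbf p(\mathbf z_n). \tag{2}$$

For a matrix $\mathbf A$ of any rank, $\mathbf x=\mathbf A^\dagger\mathbf b$ minimizes $\|\mathbf A\mathbf x-\mathbf b\|$. Hence (2) is always defined, and

$$\mathbf z_{n+1}\ \text{ minimizes }\ \|\mathbf p(\mathbf z_n)+\nabla\mathbf p(\mathbf z_n)(\mathbf z-\mathbf z_n)\|\ \text{ over }\mathbf z\in\mathbb R^D. \tag{3}$$

This is the only property of the iteration that we use.

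## III. Convergence Analysis

Let $\mathbf z^*$ solve (1), with factors $\mathbf X^*$ and $\mathbf Y^*$, and put

$$\mathbf e_n=\mathbf z_n-\mathbf z^*,\qquad \mathbf J=\nabla\mathbf p(\mathbf z^*),\qquad \sigma=\sigma_{\min}(\mathbf J).$$

The statement to be proved is the following.

***Proposition 1*** (stated in [1, Theorem 1]): Let $\tilde{\mathbf p}$ consist of $D$ components of $\mathbf p$ such that $\tilde{\mathbf J}=\nabla\tilde{\mathbf p}(\mathbf z^*)$ is nonsingular, and let $\tilde\sigma=\sigma_{\min}(\tilde{\mathbf J})$. Suppose that $\mathbf T^{-1}\tilde{\mathbf J}\mathbf T$ is the diagonal matrix of singular values of $\tilde{\mathbf J}$, and let $\delta=\|\mathbf T^{-1}\|_{\mathcal F}\|\mathbf T\|_{\mathcal F}$. If

$$\|\mathbf e_0\|\le\min\left\{\frac{\sqrt{\tilde\sigma}}{2\delta\sqrt D},\ \frac{\tilde\sigma}{8r\sqrt D}\right\}, \tag{4}$$

then $\|\mathbf e_n\|\to0$.

We first relate consecutive errors. Define the symmetric bilinear map $\mathbf B(\mathbf u,\mathbf v)=\mathcal P(\mathbf u_X\mathbf v_Y+\mathbf v_X\mathbf u_Y)$. By the Cauchy–Schwarz inequality,

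$$\|\mathbf B(\mathbf u,\mathbf v)\|\le\|\mathbf u_X\|_{\mathcal F}\|\mathbf v_Y\|_{\mathcal F}+\|\mathbf u_Y\|_{\mathcal F}\|\mathbf v_X\|_{\mathcal F}\le\|\mathbf u\|\,\|\mathbf v\|. \tag{5}$$

Multiplying out $(\mathbf X^*+\mathbf v_X)(\mathbf Y^*+\mathbf v_Y)$ gives $\mathbf p(\mathbf z^*+\mathbf v)=\mathbf J\mathbf v+\frac12\mathbf B(\mathbf v,\mathbf v)$. The vector inside the norm in (3), at $\mathbf z=\mathbf z^*+\mathbf v$, is therefore

$$\begin{aligned}\boldsymbol\ell_n(\mathbf v)&=\mathbf J\mathbf e_n+\tfrac12\mathbf B(\mathbf e_n,\mathbf e_n)+\mathbf J(\mathbf v-\mathbf e_n)+\mathbf B(\mathbf e_n,\mathbf v-\mathbf e_n)\\&=\mathbf J\mathbf v+\mathbf B(\mathbf e_n,\mathbf v)-\tfrac12\mathbf B(\mathbf e_n,\mathbf e_n).\end{aligned} \tag{6}$$

By (3), the choice $\mathbf v=\mathbf e_{n+1}$ is at least as good as $\mathbf v=\mathbf 0$. With (5), (6) and the triangle inequality, this gives

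$$\sigma\|\mathbf e_{n+1}\|-\|\mathbf e_n\|\|\mathbf e_{n+1}\|-\tfrac12\|\mathbf e_n\|^2\ \le\ \|\boldsymbol\ell_n(\mathbf e_{n+1})\|\ \le\ \|\boldsymbol\ell_n(\mathbf 0)\|\ \le\ \tfrac12\|\mathbf e_n\|^2,$$

that is,

$$(\sigma-\|\mathbf e_n\|)\,\|\mathbf e_{n+1}\|\le\|\mathbf e_n\|^2. \tag{7}$$

Convergence follows by iterating (7).

***Theorem 1:*** Suppose that $\|\mathbf e_0\|<\sigma/2$, and let $\theta=\|\mathbf e_0\|/(\sigma-\|\mathbf e_0\|)<1$. Then

$$\|\mathbf e_n\|\le\theta^{2^n-1}\|\mathbf e_0\|\qquad\text{for all }n\ge0, \tag{8}$$

where $\theta^0=1$. In particular, Proposition 1 holds.

*Proof:* The case $n=0$ is trivial. If (8) holds for $n$, then $\|\mathbf e_n\|\le\|\mathbf e_0\|$, so (7) gives

$$\|\mathbf e_{n+1}\|\le\frac{\|\mathbf e_n\|^2}{\sigma-\|\mathbf e_0\|}\le\theta^{2^{n+1}-1}\|\mathbf e_0\|.$$

This proves (8). In Proposition 1, $\tilde{\mathbf J}$ is obtained from $\mathbf J$ by deleting rows, so $\|\tilde{\mathbf J}\mathbf v\|\le\|\mathbf J\mathbf v\|$ for all $\mathbf v$, and $0<\tilde\sigma\le\sigma$. Thus (4) implies $\|\mathbf e_0\|\le\sigma/8$, and (8) applies. ∎

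The proof of the main theorem is now complete. It used neither $\mathbf T$ nor the first bound in (4). The preservation of rank, on which the proofs in [1], [7], [8] rely, can be read off afterwards.

***Corollary 1*** (stated in [1, Corollary 1]): Under the hypotheses of Proposition 1, $\nabla\tilde{\mathbf p}(\mathbf z_n)$ is nonsingular for every $n$. Consequently $\nabla\mathbf p(\mathbf z_n)$ has full column rank.

*Proof:* We have $\nabla\mathbf p(\mathbf z_n)\mathbf v=\mathbf J\mathbf v+\mathbf B(\mathbf e_n,\mathbf v)$. Keeping the rows that belong to $\tilde{\mathbf p}$ and using (5), we get $\|\nabla\tilde{\mathbf p}(\mathbf z_n)\mathbf v\|\ge(\tilde\sigma-\|\mathbf e_n\|)\|\mathbf v\|$. By (4) and (8), $\|\mathbf e_n\|\le\tilde\sigma/8$. ∎

*Remark 1:* The classical theory gives the radius $2\sigma/3$ [7, Corollary 19], because (5) says that $\nabla\mathbf p$ is 1-Lipschitz. That constant can be recovered here by using orthogonality as well. By (6), $\boldsymbol\ell_n(\mathbf v)=\nabla\mathbf p(\mathbf z_n)\mathbf v-\frac12\mathbf B(\mathbf e_n,\mathbf e_n)$. Hence $\nabla\mathbf p(\mathbf z_n)\mathbf e_{n+1}$ is an orthogonal projection of $\frac12\mathbf B(\mathbf e_n,\mathbf e_n)$, and

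$$(\sigma-\|\mathbf e_n\|)\|\mathbf e_{n+1}\|\le\|\nabla\mathbf p(\mathbf z_n)\mathbf e_{n+1}\|\le\tfrac12\|\mathbf e_n\|^2.$$

The same induction, with $\theta$ halved, gives convergence for $\|\mathbf e_0\|<2\sigma/3$.

*Remark 2:* Equation (19) of [1] identifies $\sqrt{\tilde\sigma}$ with the smallest modulus $\lambda$ of an eigenvalue of $\tilde{\mathbf J}$. One might therefore read the first condition in (4) as $\|\mathbf e_0\|\le\lambda/(2\delta\sqrt D)$, with $\mathbf T$ any matrix that diagonalizes $\tilde{\mathbf J}$. This reading is covered too. Diagonalizing $\tilde{\mathbf J}^{-1}$ shows that its operator norm $1/\tilde\sigma$ is at most $\delta/\lambda$. Hence $\|\mathbf e_0\|\le\sigma/2$, and Remark 1 applies.

*Remark 3:* Theorem 1 uses (3) only through $\|\boldsymbol\ell_n(\mathbf e_{n+1})\|\le\|\boldsymbol\ell_n(\mathbf 0)\|$. It therefore remains true if each step is a minimizer over an arbitrary set containing $\mathbf z^*$, such as the set of nonnegative factors when $\mathbf z^*\ge\mathbf 0$.

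## IV. Extension to Matrix Sensing

In matrix sensing, $\mathcal P$ is replaced by a nonzero linear map $\mathcal A(\mathbf W)=(\langle\mathbf W,\mathbf M_i\rangle)_{i=1}^L$. Let $\alpha=\max_{\|\mathbf W\|_{\mathcal F}=1}\|\mathcal A(\mathbf W)\|$, and keep the other notation.

***Theorem 2:*** For matrix sensing, $\|\mathbf e_0\|<\sigma/(2\alpha)$ implies $\|\mathbf e_n\|\to0$.

*Proof:* Dividing $\mathcal A$ by $\alpha$ leaves the iterates (2) unchanged and replaces $\sigma$ by $\sigma/\alpha$. The map $\mathcal A/\alpha$ is linear and does not increase norms. These are the only properties of $\mathcal P$ used to prove (8). ∎

Suppose that each $\mathbf M_i$ has at most $K$ nonzero entries. Then [1, Theorem 2] asserts convergence under (4), with the second bound replaced by $\tilde\sigma/(8rK^2\sqrt D)$. If the entries of the $\mathbf M_i$ lie in $[-1,1]$, as in the experiments of [1], then $\alpha\le\sqrt{KL}$. In that case Theorem 2 proves the assertion whenever $L<16r^2K^3D$. Without a normalization of the $\mathbf M_i$, the assertion is false.

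*Example 1:* Let $\mathbf X=[1,\ x]^\top$, $\mathbf Y=[y_1,\ y_2]$ and $\mathbf z=(x,y_1,y_2)$, with $\mathbf z^*=(0,1,0)$. The system

$$\mathbf p(\mathbf z)=300\,\big(xy_1-xy_2,\ \ y_1-1,\ \ y_2-xy_2\big)$$

is a sensing problem with $r=1$, $K=2$ and $D=L=3$. Here $\mathbf J=300\,\mathbf I_3$, so we may take $\mathbf T=\mathbf I_3$ and $\delta=3$. The asserted radius is

$$\min\left\{\frac{\sqrt{300}}{6\sqrt3},\ \frac{300}{32\sqrt3}\right\}=\frac53.$$

However, $(1,1,1)$ is a second root, at distance $\sqrt2<5/3$ from $\mathbf z^*$, and the iteration started there never moves.

## V. Conclusions

The main theorem of [1] follows from the single inequality (7), obtained by comparing the linearized residual of the next iterate with that of the solution. The only spectral quantity involved is the smallest singular value $\sigma$ of the Jacobian at the solution. For matrix completion, the iteration converges quadratically from every point at distance less than $\sigma/2$ from the solution. For matrix sensing, this radius is divided by the norm of the measurement map.
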